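# What Forecast Losses Reveal about a Coefficient Break: Detection Boundaries for the Fixed, Recursive and Rolling Schemes in a Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tests for forecast instability are computed from the out-of-sample losses and the average in-sample losses of a forecasting method. We ask how small a coefficient break can be detected by *any* test that sees only these two sequences. We consider one-step least-squares forecasts under quadratic loss in a Gaussian regression with i.i.d. centered predictors and an unknown $\kappa$-Hölder error variance. The in-sample size $m$ and the out-of-sample size $n$ are both proportional to $T$. For a lasting break in the interior of the out-of-sample period, the minimax detection boundary is $(\log T/T)^{\kappa/(4\kappa+2)}$ under the fixed scheme and $T^{-1/4}$ under the recursive scheme. Under the rolling scheme it is $T^{-1/2}$ if $n\ge m$, and the smaller of $T^{-1/8}$ and the fixed-scheme rate if $\lim n/m<1$. All the gains come from the in-sample losses. For a short episode of known length that enters and leaves the rolling window, the losses also attain the rate of the full data. Under the recursive scheme we derive the asymptotic power envelope.

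## 1 Introduction

Following Clements and Hendry (1998), forecast failure has been understood as a deterioration of forecasts relative to past performance. Giacomini and Rossi (2009) made the idea testable through the *surprise loss*, the difference between an out-of-sample loss and the average in-sample loss. Casini (2018) compared surprise losses over short adjacent blocks, which allows volatility to move smoothly under the null hypothesis.

The local alternatives in Casini (2018) are large. With Lipschitz volatility, the coefficient changes by roughly $T^{-1/6}$, whereas the test of Andrews (1993) detects changes of order $T^{-1/2}$. Casini reads this gap as a trade-off between the location and the magnitude of a break. Another explanation is possible: the information may already have been discarded when the data were turned into losses.

This paper determines how much is discarded. We treat the *loss record*, consisting of the out-of-sample losses and the average in-sample losses, as the only thing observed. The model is a driftless Gaussian case of Casini's, with constant predictor covariance, deterministic $\kappa$-Hölder error variance, least-squares forecasts and quadratic loss. Write $r_\kappa=(\log T/T)^{\kappa/(4\kappa+2)}$. The smallest detectable lasting break has the following order.

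| Scheme | Out-of-sample losses only | Loss record |
|---|---|---|
| Fixed | $r_\kappa$ | $r_\kappa$ |
| Rolling, $\lim n/m<1$ | $r_\kappa$ | $\min\{r_\kappa,T^{-1/8}\}$ |
| Recursive | $r_\kappa$ | $T^{-1/4}$ |
| Rolling, $n\ge m$ | $r_\kappa$ | $T^{-1/2}$ |

Thus the slow rate is unavoidable under the fixed scheme, while a rolling window that turns over completely loses nothing in rate. The difference lies in the in-sample losses, which Casini shows to be asymptotically negligible for his statistics. Their increments contain the leverage of each new observation and, under the rolling scheme, a second residual for each old one.

The closest minimax result is that of Bibinger, Jirak and Vetter (2017), who found the boundary $r_\kappa^2$ for a jump in volatility; see also Casini and Perron (2021). Our entries equal to $r_\kappa$ come from a reduction to a problem of their type. Ploberger and Krämer (1990) showed that one loss-based test, the CUSUM of squares, has trivial power against $T^{-1/2}$ coefficient changes. To our knowledge, bounds over all tests based on the loss record, and their dependence on the scheme, are new.

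Perron and Yamamoto (2021), followed by Kreye and Sibbertsen (2024), recommend the fixed scheme because a break contaminates a moving estimation window. Their evidence concerns particular statistics. Optimizing over all functions of the record reverses the ranking.

Our statistics build on familiar ideas. The updating identity we use is from Brown, Durbin and Evans (1975). Our recursive test is a heteroskedasticity test in the spirit of Breusch and Pagan (1979). Differences between accumulated prediction errors and residual sums of squares were studied by Wei (1992). McCracken (2007) and Hansen and Timmermann (2015) relate loss differences between nested models to stochastic integrals and Wald statistics.

Section 2 describes the setting and the statistics. Section 3 gives the detection boundaries, Section 4 studies local power, and Section 5 concludes. The Appendix contains the proofs.

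## 2 The Statistical Environment

### 2.1 The Forecasting Problem

Let $T=m+n$ with $n/m\to\varpi\in(0,\infty)$, and let
$$y_k=x_k'\beta_k+\varepsilon_k,\qquad k=1,\dots,T.$$

**Assumption 2.1.** The variables $x_k\sim N(0,\Sigma)$ and $\varepsilon_k\sim N(0,v_k)$ are all independent. The dimension $q$ of $x_k$ is fixed, and $\Sigma$ is unknown and positive definite. The unknown sequence $v$ belongs to
$$\mathcal V=\{v:\ v_-\le v_k\le v_+,\ |v_i-v_j|\le K(|i-j|/T)^\kappa\},$$
where $0<v_-<v_+$, $K>0$ and $\kappa\in(0,1]$ are fixed.

In a continuous record with sampling interval $h$, $y_k$ and $x_k$ are the increment of the target and the lagged increment of the predictor, divided by $h^{1/2}$.

For a set of dates $W$, let $S_W=\sum_{i\in W}x_ix_i'$. Let $\hat\beta_W$ be the least-squares estimator on $W$ and $R_W$ its residual sum of squares. At date $k\ge m$ the estimation window $W_k$ is $[1,m]$ under the fixed scheme, $[1,k]$ under the recursive scheme, and $(k-m,k]$ under the rolling scheme. We write $S_k,\hat\beta_k,R_k$ when $W=W_k$. Put
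$$e_k=y_k-x_k'\hat\beta_{k-1},\qquad L_k=e_k^2,\qquad \bar L_k=R_k/|W_k|.$$

**Definition 2.1.** The *loss record* is $(L_{m+1},\dots,L_T;\ \bar L_m,\dots,\bar L_T)$.

The surprise losses $L_{k+1}-\bar L_k$, and the feasible statistics of Casini (2018), are functions of the record.

### 2.2 The Hypotheses of Interest

Let $\beta_k=\beta+\delta\mathbf 1\{k\in E\}$ and $\|\delta\|_\Sigma=(\delta'\Sigma\delta)^{1/2}$. For a fixed $\bar\delta<\infty$ we test
$$H_0:\ \delta=0\qquad\text{against}\qquad H_1(\rho):\ \rho\le\|\delta\|_\Sigma\le\bar\delta .$$
The parameters $\beta$, $\Sigma$ and $v\in\mathcal V$ are free under both hypotheses. Fix $\eta\in(0,1/2)$. We consider two forms of $E$, with $b$ unknown in each.

- A *lasting break* has $E=(b,T]$ with $m+\eta n\le b\le T-\eta n$.
- A *short episode* has $E=(b,b+D]\subset(m,T-m]$, where $D$ is known, $T^\eta\le D\le T^{1-\eta}$, and $\varpi>1$.

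Let $\mathrm{Risk}_T(\rho)$ be the infimum, over tests based on the record, of the maximal type I error plus the maximal type II error.

**Definition 2.2.** A sequence $r_T$ is the *detection boundary* if $\mathrm{Risk}_T(\rho_T)\to0$ whenever $\rho_T/r_T\to\infty$, and $\liminf \mathrm{Risk}_T(cr_T)>0$ for some $c>0$. Boundaries for other sets of observations are defined in the same way.

### 2.3 The Test Statistics

The benchmark is a block statistic of Casini's type,
$$\mathrm B(\ell)=\max_{m+\ell\le k\le T-\ell}\Big|\ell^{-1}\sum_{i=1}^\ell(L_{k+i}-L_{k+1-i})\Big|.$$
The other statistics use the updating identity
$$R_{W\cup\{i\}}=R_W+\frac{(y_i-x_i'\hat\beta_W)^2}{1+x_i'S_W^{-1}x_i},\qquad i\notin W. \tag{2.1}$$
Let $h_k=x_k'S_{k-1}^{-1}x_k$ denote the leverage of observation $k$.

**Recursive scheme.** By (2.1) the record determines
$$H_k:=(k-1)h_k=(k-1)\Big(\frac{L_k}{R_k-R_{k-1}}-1\Big).$$
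A coefficient break correlates the loss with the leverage, and a movement in $v$ does not. This suggests
$$\mathrm H(\ell)=\max_{m\le k\le T-\ell}\ \sum_{i=k+1}^{k+\ell}L_i(H_i-q).$$

**Rolling scheme, $n\ge m$.** For $2m\le k\le T$, every date in $W_k$ has already been forecast. Define the *matched surprise loss*
$$\mathrm{MS}_k=\sum_{i\in W_k}(L_i-\bar L_k).$$
It compares out-of-sample and in-sample losses on the same observations, so the squared disturbances cancel.

**Rolling scheme, $n<m$.** For $1\le j\le n$, let $\tilde e_j=y_j-x_j'\hat\beta_{m+j}$ and $\tilde h_j=x_j'S_{m+j}^{-1}x_j$. Applying (2.1) twice to the set $[j,m+j]$ gives, for any $n$,
$$U_j:=L_{m+j}-(R_{m+j}-R_{m+j-1})=\frac{\tilde e_j^2}{1+\tilde h_j}+\frac{L_{m+j}h_{m+j}}{1+h_{m+j}}. \tag{2.2}$$
The first term hides the leverage, except at the roughly $T^{1/2}$ dates where $\tilde e_j^2=O(1/T)$. With $g(t)=\mathbb E(t-\chi^2_q)_+^{1/2}$, we use those dates through
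$$\mathrm C=\sum_{j=1}^n\left[\frac{\mathbf 1\{mU_j\le 2L_{m+j}\}}{g(2)}-\frac{\mathbf 1\{mU_j\le L_{m+j}\}}{g(1)}\right].$$

## 3 Detection Boundaries

### 3.1 Lasting Breaks

**Theorem 3.1.** *Under Assumption 2.1, the detection boundary for a lasting break is:*

*(i) $r_\kappa$ under the fixed scheme, and also under each of the three schemes if only $L_{m+1},\dots,L_T$ are observed;*

*(ii) $T^{-1/4}$ under the recursive scheme;*

*(iii) $T^{-1/2}$ under the rolling scheme with $n\ge m$, which is also the boundary when all $(x_k,y_k)$ are observed;*

*(iv) $\min\{r_\kappa,T^{-1/8}\}$ under the rolling scheme with $\varpi<1$.*

*The rates $r_\kappa$, $T^{-1/4}$, $T^{-1/2}$ and $T^{-1/8}$ are attained by rejecting for large values of $\mathrm B(\lfloor r_\kappa^{-4}\log T\rfloor)$, $\mathrm H(n)$, $\max_k\mathrm{MS}_k$ and $\mathrm C$, respectively.*

The minimum in (iv) equals $T^{-1/8}$ exactly when $\kappa\le1/2$, a range that includes the regularity of Brownian volatility paths. The exponent arises because the record offers about $T^{1/2}$ usable leverages, and $N$ leverages detect a break of size $N^{-1/4}$.

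The proofs for $\mathrm H$, $\mathrm{MS}$ and $\mathrm C$ use only $v_-\le v_k\le v_+$. These statistics therefore separate a coefficient break from arbitrary bounded jumps in the variance.

### 3.2 Short Episodes

**Theorem 3.2.** *Under Assumption 2.1, the detection boundary for a short episode, as defined in Section 2.2, is:*

*(i) $\max\{r_\kappa,(\log T/D)^{1/4}\}$ under the fixed scheme;*

*(ii) $(\log T/D)^{1/4}$ under the recursive scheme;*

*(iii) $(\log T/D)^{1/2}$ under the rolling scheme, which is also the boundary when all $(x_k,y_k)$ are observed.*

*The rate in (iii) is attained by $\max_{2m\le k\le T-D}|\mathrm{MS}_{k+D}-\mathrm{MS}_k|$.*

For these episodes, a local test based on rolling losses needs no larger a break, in order of magnitude, than a test that sees all the data.

**Remark 3.1.** The lower bounds hold in any larger model that contains ours. They do not cover procedures that use individual in-sample losses or recompute the record for many sample splits, as some tests of Perron and Yamamoto (2021) do. The statistic $\mathrm C$ uses variation of order $T^{-2}$ in $\bar L_k$, so its role is mainly theoretical.

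## 4 Asymptotic Local Power

In this section $v_k=v(k/T)$, where $v:[0,1]\to(v_-,v_+)$ is a fixed function with $\kappa$-Hölder constant less than $K$. We write $\mathbb W$ for a standard Wiener process of the appropriate dimension.

Consider first the recursive scheme. For $k>m+\sqrt T$, let $\hat s_k$ be the average of the $\lfloor\sqrt T\rfloor$ losses preceding $L_k$, and put
$$\xi_k=\frac{(L_k/\hat s_k-1)(H_k-q)}{2\sqrt q}.$$

**Theorem 4.1.** *Let Assumption 2.1 hold under the recursive scheme. Let $E=(b,T]$ with $b=\lfloor\lambda T\rfloor$ and $\lambda_0:=(1+\varpi)^{-1}<\lambda<1$. Let $\|\delta\|_\Sigma=\gamma T^{-1/4}$ with $\gamma\ge0$, and define*
$$\theta(t)=\frac{\gamma^2\lambda^2}{\sqrt q\;t^2v(t)}\mathbf 1\{t>\lambda\}.$$

*(i) On $[\lambda_0,1]$,*
$$T^{-1/2}\sum_{m+\sqrt T<k\le tT}\xi_k\ \Rightarrow\ \mathbb W(t-\lambda_0)+\int_{\lambda_0}^t\theta(s)\,ds.$$

*(ii) Every test based on the record that has asymptotic level $\alpha$ uniformly over $H_0$ has asymptotic power at most $\Phi(\|\theta\|_{L^2}-z_{1-\alpha})$, where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.*

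*(iii) For given $\lambda$, the bound is attained for every $\gamma$ and $v$ by rejecting when $\sum_{k>b}w_k\xi_k>z_{1-\alpha}(\sum_{k>b}w_k^2)^{1/2}$, where $w_k=(k^2\hat s_k)^{-1}$.*

For the rolling scheme, measure time in window lengths.

**Theorem 4.2.** *Let Assumption 2.1 hold under the rolling scheme with $\varpi>1$. Let $E=(b,T]$, $b/m\to\tau\in(1,1+\varpi)$ and $\delta=\mu/\sqrt m$. Define $Z(0)=0$,*
$$dZ(t)=\Sigma^{1/2}\mu\mathbf 1\{t>\tau\}\,dt+v\big(t/(1+\varpi)\big)^{1/2}d\mathbb W(t),\qquad B(t)=Z(t)-Z(t-1).$$
*Then, on $[2,1+\varpi]$,*
$$\mathrm{MS}_{\lfloor mt\rfloor\wedge T}\ \Rightarrow\ |B(t)|^2+\int_{t-1}^t|B(s)|^2ds-2\int_{t-1}^tB(s)'dZ(s).$$

With constant volatility, $\max_k\mathrm{MS}_k/\bar L_m$ therefore has a null limit that depends only on $q$ and $\varpi$.

## 5 Conclusions

In the Gaussian model studied here, the forecasting scheme determines how much the losses reveal about a coefficient break. Updating the estimation window leaves the boundary for out-of-sample losses unchanged, but it can make the in-sample losses informative enough to recover the full-data rate. We have not treated other loss functions, time-varying predictor covariance, or the transition where $n<m$ and $n/m\to1$. We make no claim about finite-sample performance.

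## A Mathematical Proofs

### A.1 Additional Notation

The record is unchanged if we subtract $x_k'\beta$ from $y_k$ and replace $x_k$ by $\Sigma^{-1/2}x_k$. We therefore take $\beta=0$ and $\Sigma=I$. Every estimate is proved along an arbitrary admissible sequence $(v,E,\delta)$, and hence holds uniformly. The constants $c,C$ may change from line to line.

Let $X=(x_1,\dots,x_T)$, let $\mathcal F_k$ be generated by the first $k$ observations, and let $v_0=(v_-+v_+)/2$. We write $P\lhd Q$ if $Q(A_T)\to0$ implies $P(A_T)\to0$. Set $a_k=|W_k\cap E|/|W_k|$ and, for $k>m$,
$$\hat d_k=\beta_k-\hat\beta_{k-1},\quad d_k=\beta_k-a_{k-1}\delta,\quad s_k^*=v_k+|\hat d_k|^2,\quad s_k=v_k+|d_k|^2.$$
Then $e_k=x_k'\hat d_k+\varepsilon_k$, which is $N(0,s_k^*)$ given $\mathcal F_{k-1}$.

Martingale bounds are applied after multiplying each difference by the indicator that its predictable coefficients satisfy the stated bounds. All these indicators equal one with probability arbitrarily close to one.

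### A.2 Preliminary Lemmas

**Lemma A.1.** *(i) Uniformly over intervals $W$ with $|W|\ge cT$, we have $S_W/|W|=I+O_P(T^{-1/2})$. Uniformly in $k$, both $\hat\beta_k$ and $\mathbb E[\hat\beta_k|X]$ equal $a_k\delta+O_P(T^{-1/2})$. Hence*
$$\max_k|\hat d_k-d_k|=O_P(T^{-1/2}),\qquad\max_k|s_k^*-s_k|=O_P(|\delta|T^{-1/2}+T^{-1}).$$

*(ii) Consider at most $T$ martingale differences whose conditional moments of each order are uniformly bounded. If $T^c\le\ell\le T$, their sums over blocks of length $\ell$ are uniformly $O_P(\sqrt{\ell\log T})$.*

*Proof.* By Doob's inequality, the partial sums of $x_ix_i'-I$ and of $x_i\varepsilon_i$ are uniformly $O_P(\sqrt T)$. Part (i) follows from $\hat\beta_W=S_W^{-1}(S_{W\cap E}\delta+\sum_Wx_i\varepsilon_i)$.

For (ii), truncate the differences at $\ell^{1/4}$. With probability tending to one none is altered, and recentering changes each block sum by $o(1)$. Freedman's (1975) inequality states that a martingale with differences bounded by $M$ and total conditional variance at most $V$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Mx)\}$. Take $x=C\sqrt{\ell\log T}$ and sum over blocks. $\square$

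The next lemma is an entropy version of a standard contiguity criterion; compare Jacod and Shiryaev (2003, Chapter V).

**Lemma A.2.** *Let $P,Q$ be laws of a finite sequence of random vectors. Let $\mathcal K$ be the sum of the divergences $\mathrm{KL}(P_i\|Q_i)$ between their one-step conditional laws.*

*(i) If $\mathcal K=O_P(1)$, then $P\lhd Q$. If $\mathcal K=o_P(1)$, then $\|P-Q\|_{TV}\to0$.*

*(ii) Suppose $\zeta_k$ is $\mathcal F_k$-measurable and $\sum_{k>m}\mathrm{KL}(P(\zeta_k\in\cdot|\mathcal F_{k-1})\|Q_k)=o_P(1)$ for nonrandom laws $Q_k$. Then, up to $o(1)$ in total variation, the $\zeta_k$ have laws $Q_k$ and are independent of each other and of $\mathcal F_m$.*

*Proof.* Let $P'$ use the kernels of $P$ while the running sum, including the next term, is at most $M$, and those of $Q$ afterwards. Then $\mathrm{KL}(P'\|Q)\le M$, and $P'=P$ on $\{\mathcal K\le M\}$. Pinsker's inequality and the data-processing inequality give
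$$P(A)\le P(\mathcal K>M)+\min\Big\{Q(A)+\sqrt{M/2},\ \frac{M+\log2}{\log(1/Q(A))}\Big\}.$$
This proves (i). For (ii), split step $k$ into drawing $\zeta_k$ and then drawing $(x_k,y_k)$. Define $Q$ by replacing only the first of these kernels with $Q_k$, and apply (i). $\square$

Our lower bounds use mixtures over the break date, as in Ingster and Suslina (2003). The following construction lets the volatility conceal a break almost completely.

**Lemma A.3.** *Under any scheme, consider lasting breaks with $|\delta|=\rho\le c_0r_\kappa$. Let $\ell=\lceil T(2\rho^2/K)^{1/\kappa}\rceil$, and let $b$ range over a maximal grid of admissible dates with spacing $\ell$. Put $v_k=v_0$ for $k\le b$ and*
$$v_k=v_0-|d_k|^2\min\{1,(k-b-1)/\ell\},\qquad k>b. \tag{A.1}$$
*Then $v\in\mathcal V$ for large $T$, with Hölder constant at most $K/2+o(1)$. If $c_0$ is small, the uniform mixture over $b$ of $\bigotimes_{k>m}N(0,s_k)$ is within $o(1)$ of $N(0,v_0)^{\otimes n}$ in total variation.*

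*Proof.* For $k>b$ we have $|d_k|=\rho(1-a_{k-1})$, and $|a_k-a_{k-1}|\le1/m$. Hence
$$|v_i-v_j|\le\rho^2\min\{1,|i-j|/\ell\}+C\rho^2|i-j|/T\le(K/2+o(1))(|i-j|/T)^\kappa.$$
Moreover, $s_k-v_0$ lies in $[0,\rho^2]$ and vanishes outside $(b,b+\ell]$.

The likelihood ratio of $N(0,(1+t)v_0)$ to $N(0,v_0)$ has second moment $(1-t^2)^{-1/2}\le e^{t^2}$ for $|t|\le1/2$. If the grid has $N$ points, disjointness of the intervals $(b,b+\ell]$ bounds the $\chi^2$-divergence of the mixture by
$$N^{-1}\exp(\ell\rho^4/v_0^2). \tag{A.2}$$
Here $N\asymp T/\ell$, so $N\ge T^{1/4}$ eventually. Also $\ell\rho^4\le o(1)+Cc_0^{4+2/\kappa}\log T$. Thus (A.2) tends to zero for small $c_0$. $\square$

We also use Mehler's formula. The density of two standard normal variables $(\zeta,u_1)$ with correlation $r$, relative to the independent pair, is
$$\sum_{p\ge0}r^p\,\mathrm{He}_p(\zeta)\mathrm{He}_p(u_1)/p!, \tag{A.3}$$
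where $\mathrm{He}_p$ are the Hermite polynomials. Gaussian hypercontractivity gives $\|\mathrm{He}_p\|_4\le3^{p/2}\sqrt{p!}$. The $p$th term therefore has $L^4$ norm at most $(3|r|)^p$.

### A.3 Proofs of Section 3

For each upper bound we show that the statistic has a larger order under $H_1(\rho_T)$ than under $H_0$. Any threshold between the two orders then makes both errors vanish.

#### A.3.1 Proof of Theorems 3.1(i) and 3.2(i)

*Upper bounds.* Let $r$ be the claimed boundary and $\ell=\lfloor r^{-4}\log T\rfloor$. Then $(\ell/T)^\kappa=O(r^2)$, and $\ell\le D$ for a short episode. By Lemma A.1, the block averages of $L_k-s_k$ are uniformly $O_P(r^2)$. Thus $\mathrm B(\ell)=O_P(r^2)$ under $H_0$.

Under $H_1$, evaluate the contrast at $b$ for a lasting break and at $b+D$ for an episode. This gives $\mathrm B(\ell)\ge(1-o(1))|\delta|^2-O_P(r^2)$.

*Lower bounds.* If $|\delta|\to0$, Lemma A.1 gives
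$$\sum_{k>m}\mathrm{KL}(N(0,s_k^*)\|N(0,s_k))\le C\sum_{k>m}(s_k^*-s_k)^2=o_P(1).$$
By Lemma A.2(ii), we may treat the $e_k$ as independent $N(0,s_k)$ variables, independent of $\mathcal F_m$. The fixed-scheme record, and the out-of-sample losses of any scheme, are functions of these variables and the first $m$ observations.

Compare the null $v\equiv v_0$ with the alternatives of Lemma A.3. The first $m$ observations have the same law under all of them, so that lemma gives $\mathrm{Risk}_T(c_0r_\kappa)\to1$.

For short episodes under the fixed scheme, take $|\delta|=\rho=c_0r$ and $N\asymp T/D$ disjoint episodes. With $\ell$ now defined as in Lemma A.3, put
$$v_k=v_0-\rho^2\min\{1,\mathrm{dist}(k,E^c)/\ell\}.$$
Then $v\in\mathcal V$, and $s_k\ne v_0$ on at most $\min\{D,2\ell\}$ dates, all in $E$. For $c_0\le1$ we have $\min\{D,2\ell\}\rho^4\le o(1)+Cc_0^4\log T$. Since $N\ge cT^\eta$, the calculation in (A.2) applies again. $\square$

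#### A.3.2 Proof of Theorems 3.1(ii) and 3.2(ii)

*Upper bounds.* Write $H_k=x_k'A_kx_k$, where $A_k=(k-1)S_{k-1}^{-1}=I+O_P(T^{-1/2})$ uniformly. Gaussian fourth moments give
$$\mathrm{Cov}(L_k,H_k|\mathcal F_{k-1})=2\hat d_k'A_k\hat d_k. \tag{A.4}$$
Therefore, uniformly in $k$,
$$\mathbb E[L_k(H_k-q)|\mathcal F_{k-1}]=2\hat d_k'A_k\hat d_k+s_k^*(\operatorname{tr}A_k-q)=2|d_k|^2+O_P(T^{-1/2}).$$
It follows that $\mathrm H(n)=2\sum_k|d_k|^2+O_P(\sqrt T)$. For a lasting break, $\sum_k|d_k|^2\ge cT|\delta|^2$.

By Lemma A.1(ii), $\mathrm H(D)=O_P(\sqrt{D\log T})$ under $H_0$. For a short episode, $\mathrm H(D)\ge D|\delta|^2-O_P(\sqrt{D\log T})$.

*Lower bounds.* Take $v\equiv v_0$ and $|\delta|=\rho$, and condition on $X$. The recursive residuals $e_k/\sqrt{1+h_k}$, $k>m$, are independent $N(\mu_k^E,v_0)$ variables and are independent of $R_m$ (Brown, Durbin and Evans, 1975). The break affects only their means, which satisfy
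$$|\mu_k^E|\le|x_k|\,\big|\beta_k-S_{k-1}^{-1}S_{E\cap[1,k-1]}\delta\big|.$$
By (2.1), the record is a function of $X$, $R_m$ and the absolute values of these residuals. Let $\Lambda_E$ be the conditional likelihood ratio of the absolute values.

For standard normal $\zeta$, we have $\mathbb E[\cosh(a\zeta)\cosh(a'\zeta)]=e^{(a^2+a'^2)/2}\cosh(aa')$. Hence
$$\mathbb E_0[\Lambda_E\Lambda_{E'}|X]=\prod_k\cosh(\mu_k^E\mu_k^{E'}/v_0)\le\exp\Big\{C\sum_k(\mu_k^E\mu_k^{E'})^2\Big\}.$$
For a lasting break with $\rho=c_0T^{-1/4}$, the conditional $\chi^2$-divergence is at most $e^{Cc_0^4}-1$ with probability tending to one. For small $c_0$ the risk stays away from zero.

For episodes, take $\rho=c_0(\log T/D)^{1/4}$ and mix over $N\asymp T/D$ disjoint sets $E$. By Lemma A.1, with probability tending to one, every block of length $D$ has $\sum|x_k|^4\le CD$, and $\max_k\|S_k^{-1}\|\le C/T$. On this event $|\mu_k^E|$ is zero before $E$, at most $C\rho|x_k|$ on $E$, and at most $C\rho|x_k|D/T$ after $E$. The mixture's divergence is then at most
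$$N^{-1}e^{CD\rho^4}+e^{C\rho^4D^3/T^2}-1,$$
which tends to zero for small $c_0$. $\square$

#### A.3.3 Proof of Theorems 3.1(iii) and 3.2(iii)

*Lower bounds for the full data.* Take $v\equiv v_0$ and $|\delta|=\rho$. A lasting break has Kullback–Leibler divergence $|E|\rho^2/(2v_0)$ from the null, and Pinsker's inequality applies. For a mixture of $N\asymp T/D$ disjoint episodes, the $\chi^2$-divergence given $X$ is at most $N^{-1}e^{CD\rho^2}$ with probability tending to one. These bounds give the two claimed rates.

*Upper bound for a lasting break.* The terms $\varepsilon_i^2$ cancel in $\mathrm{MS}_k$, leaving
$$\mathrm{MS}_k=\sum_{i\in W_k}\Big\{(x_i'\hat d_i)^2-\big(x_i'(\beta_i-\hat\beta_k)\big)^2+2\varepsilon_ix_i'\hat d_i-2\varepsilon_ix_i'(\beta_i-\hat\beta_k)\Big\}.$$
Lemma A.1 and Doob's inequality give, uniformly in $k$,
$$\mathrm{MS}_k=\sum_{i\in W_k}|d_i|^2-ma_k(1-a_k)|\delta|^2+O_P(1+\sqrt T|\delta|).$$
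Under $H_0$ this is $O_P(1)$. Under $H_1$, take $k=\min\{T,b+m\}\ge2m$. Then $a=a_k=(k-b)/m$ is bounded away from zero, and up to $O(1)$ the deterministic part equals
$$m|\delta|^2\Big\{\int_0^a(1-t)^2dt-a(1-a)\Big\}=\frac{ma^3}{3}|\delta|^2.$$
This dominates the remainder when $\sqrt T|\delta|\to\infty$.

*Upper bound for a short episode.* For $m<j\le n$ we have $\mathrm{MS}_{m+j}-\mathrm{MS}_{m+j-1}=U_j-L_j$. Under $H_0$, (2.2) gives
$$U_j-L_j=2\varepsilon_jx_j'\hat\beta_{j-1}-2\varepsilon_jx_j'\hat\beta_{m+j}+O_P(T^{-1})(\Xi_j+\Xi_{m+j})$$
uniformly in $j$, where $\Xi_i=1+|x_i|^4+\varepsilon_i^4$. The first terms are martingale differences. The second terms are martingale differences in reversed time, because $\hat\beta_{m+j}$ uses only dates after $j$. By Lemma A.1, the statistic is $O_P(\sqrt{D\log T/T})$.

Under $H_1$, we show that $f=\sum_{j\in E}(U_j-L_j)$ is unlikely to be small. Let $\mathcal N=[b+D-m,b]$. For every $j\in E$, this set lies in $W_{j-1}$, and $U_j$ does not depend on it. Define
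$$\omega^2=\sum_{i\in\mathcal N}(x_i'\delta)^2/v_i,\qquad t=\omega^{-1}\sum_{i\in\mathcal N}\varepsilon_ix_i'\delta/v_i .$$
Then $t$ is standard normal. It is independent of $X$ and of the variables $\varepsilon_i^\perp=\varepsilon_i-t\,\omega^{-1}x_i'\delta\,\mathbf 1\{i\in\mathcal N\}$. Also $\omega\asymp\sqrt T|\delta|$ with probability tending to one.

Given $(X,\varepsilon^\perp)$, $f$ is a quadratic function of $t$. With $g_j=S_{j-1}^{-1}S_{\mathcal N}\delta$,
$$f'(t)=\frac2\omega\sum_{j\in E}e_jx_j'g_j,\qquad f''=-\frac2{\omega^2}\sum_{j\in E}(x_j'g_j)^2=O_P(D/T).$$
Both $g_j$ and $\hat d_j$ equal $\delta+o_P(|\delta|)$ uniformly on $E$. Since $\sqrt D|\delta|\to\infty$,
$$\sum_{j\in E}e_jx_j'g_j=D|\delta|^2(1+o_P(1)).$$
Hence, for each fixed $M$, with probability tending to one $f'\ge cD|\delta|/\sqrt T$ throughout $[-M,M]$. This event depends only on $(X,\varepsilon^\perp)$. For any threshold $\tau_T$,
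$$P(|f|\le\tau_T)\le P(|t|>M)+\frac{C\tau_T\sqrt T}{D|\delta|}+o(1).$$
Choose $\sqrt{D\log T/T}\ll\tau_T\ll D\rho_T/\sqrt T$ and let $M\to\infty$. $\square$

#### A.3.4 Proof of Theorem 3.1(iv)

Now $\varpi<1$. The set $\mathcal M=(n,m]$ has length of order $T$ and lies in every window. Let $\mathcal I=[1,n]\cup(m,T]$, and define
$$z_j=\tilde e_j/\sqrt{1+\tilde h_j},\quad d_j=-a_{m+j}\delta,\quad s_j=v_j+|d_j|^2\qquad(j\le n),$$
$$z_k=e_k,\quad G_k=S_{k-1}/m,\quad u_k=G_k^{-1/2}x_k\qquad(k>m).$$
Put $u_i=x_i$ for $i\le m$. The map $X\mapsto u$ is invertible. By (2.2), the record is equivalent to $R_m$ together with the pairs
$$L_{m+j}=z_{m+j}^2,\qquad U_j=z_j^2+\frac{z_{m+j}^2|u_{m+j}|^2}{m+|u_{m+j}|^2},\qquad j\le n. \tag{A.5}$$

Let $P$ be the true law of $(u,z)$. Let $Q$ be the law under which the $u_i$ are i.i.d. $N(0,I)$ and, given $u$, the $z_i$, $i\in\mathcal I$, are independent $N(u_i'd_i,v_i)$. Under $Q$ the pairs (A.5) are independent across $j$.

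**Lemma A.4.** *(i) $P\lhd Q$ and $Q\lhd P$.*

*(ii) Suppose $\sum_{i\le m}v_i=mv_0$ and $v$ is constant on an interval $\mathcal J\subset\mathcal M$ with $|\mathcal J|\asymp T$. Let $\nu$ be uniform on $[mv_0,mv_0+\sqrt T]$. Then $Q\otimes\nu$ is contiguous to the true law of $(u,z,R_m)$.*

*Proof. Step 1: the predictors.* Under $P$, for $k>m$, the law of $u_k$ given the earlier predictors is $N(0,G_k^{-1})$. When $G_k$ is near $I$, its divergence from $N(0,I)$ in either direction is at most $C\|G_k-I\|^2$. By Lemma A.2, the two laws of $u$ are mutually contiguous if $\sqrt T\max_k\|G_k-I\|$ is tight under both.

Under $P$ this is Lemma A.1. Under $Q$, put $\Delta_k=S_k-mI$, so that
$$\Delta_k=\Delta_m+\sum_{i=m+1}^k\Big\{\frac{\Delta_{i-1}}m+(x_ix_i'-G_i)-(x_{i-m}x_{i-m}'-I)\Big\}.$$
Stop at the first $k$ with $\|\Delta_k\|>m$. The partial sums of the last two terms are $O_Q(\sqrt T)$ by Doob's inequality, applied to each separately. Gronwall's inequality gives $\max_k\|\Delta_k\|=O_Q(\sqrt T)$ up to and including the stopping time. Thus stopping occurs with vanishing probability, and tightness follows.

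*Step 2: means and covariances.* Given $X$, we have $z=(J+\Gamma)y$, where $J$ selects the coordinates in $\mathcal I$. Row $k>m$ of $\Gamma$ has squared norm $h_k$, and row $j\le n$ has squared norm at most $2\tilde h_j$. Hence $\|\Gamma\|_F=O_P(1)$.

Let $\Omega=\mathrm{Var}(z|X)$ and $\Omega_0=\mathrm{diag}(v_i)_{i\in\mathcal I}$. Then
$$\|\Omega-\Omega_0\|_F\le v_+(2\|\Gamma\|_F+\|\Gamma\|_F^2)=O_P(1).$$
The differences of conditional means, $\psi_i=\mathbb E[z_i|X]-u_i'd_i$, are uniformly bounded by $O_P(T^{-1/2})(|x_i|+|x_i|^3)$, by Lemma A.1. So $|\psi|=O_P(1)$.

*Step 3: nondegeneracy.* We construct a bounded right inverse of $J+\Gamma$. Given an arbitrary vector $z$, put $\tilde z_j=\sqrt{1+\tilde h_j}\,z_j$, $g_0=0$ and, for $j\le n$,
$$g_j=g_{j-1}+S_{[j,m+j]}^{-1}(x_{m+j}z_{m+j}-x_j\tilde z_j).$$
Define $y$ by
$$y_{m+j}=z_{m+j}+x_{m+j}'g_{j-1},\qquad y_j=\tilde z_j+x_j'g_j,\qquad y_i=-x_i'S_{\mathcal M}^{-1}\sum_{j\le n}x_jy_j\quad(i\in\mathcal M).$$
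The last formula gives $\hat\beta_m=0=g_0$. If $\hat\beta_{m+j-1}=g_{j-1}$, then
$$\sum_{i=j}^{m+j}x_i(y_i-x_i'g_j)=x_{m+j}z_{m+j}-S_{[j,m+j]}(g_j-g_{j-1})=x_j(y_j-x_j'g_j).$$
This is the normal equation showing $\hat\beta_{m+j}=g_j$. By induction, $(J+\Gamma)y=z$.

By Cauchy–Schwarz, $\max_j|g_j|=O_P(T^{-1/2})|z|$, and therefore $|y|=O_P(1)|z|$, uniformly in $z$. Since $\Omega\succeq v_-(J+\Gamma)(J+\Gamma)'$, we obtain $\|\Omega^{-1}\|=O_P(1)$.

The two divergences between the conditional Gaussian laws of $z$ sum to at most
$$\tfrac12\|\Omega^{-1}\|\,\|\Omega_0^{-1}\|\,\|\Omega-\Omega_0\|_F^2+\tfrac12(\|\Omega^{-1}\|+\|\Omega_0^{-1}\|)|\psi|^2=O_P(1).$$
This function of $u$ is also $O_Q(1)$ by Step 1. Lemma A.2, applied to $(u_1,\dots,u_T,z)$ in both directions, proves (i).

*Step 4: the initial in-sample loss.* The variable $R_{\mathcal J}$ is a multiple of a $\chi^2_{|\mathcal J|-q}$ variable. It is independent of $\zeta=(X,\hat\beta_{\mathcal J},(y_i)_{i\notin\mathcal J})$. Because $\mathcal J$ lies in every window, $\zeta$ determines $(u,z)$ and $R_m-R_{\mathcal J}$.

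We have $R_m=mv_0+O_P(\sqrt T)$ and $R_{\mathcal J}-\mathbb ER_{\mathcal J}=O_P(\sqrt T)$. Hence $\mathbb E[R_m|\zeta]=mv_0+O_P(\sqrt T)$. On the event $|\mathbb E[R_m|\zeta]-mv_0|\le M\sqrt T$, the local limit theorem for the $\chi^2$ density shows that the conditional law of $R_m$ is at least $c_M\nu$, for some $c_M>0$ and all large $T$. So $P\otimes\nu$ is contiguous to the true law of $(u,z,R_m)$. The proof of (i) also gives $Q\otimes\nu\lhd P\otimes\nu$, and (ii) follows. $\square$

**Lemma A.5.** *Let $z\sim N(0,s)$ and $u\sim N(0,I)$ be jointly Gaussian with $\mathrm{Cov}(u,z)=d$, where $s\in[v_-,v_+]$ and $|d|\le\sqrt s/6$. Let $w\sim N(0,v_0)$ be independent of them. Put $a=z^2|u|^2/(m+|u|^2)$. The $\chi^2$-divergence of the law of $(z,w^2+a)$ from its law at $d=0$ is at most $C|d|^4m^{-1/2}$.*

*Proof.* Expectations are taken at $d=0$. Rotate $d$ to the first axis. Since $a$ is even in $u_1$, we may replace the likelihood ratio (A.3) by the sum $\Lambda$ of its even terms. Then $\mathbb E[\Lambda|z]=1$ and $\|\Lambda-1\|_4\le C|d|^2$.

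Let $f_a$ be the density of $w^2+a$ for fixed $a$, and let $\bar f=\mathbb E[f_a|z]$. The two conditional densities of $w^2+a$ given $z$ differ by $\mathbb E[(\Lambda-1)(f_a-\bar f)|z]$. By Cauchy–Schwarz and $\mathbb E[|f_a-\bar f|\,|z]\le2\bar f$, the square of this difference is at most
$$2\bar f\;\mathbb E\big[(\Lambda-1)^2|f_a-\bar f|\,\big|z\big].$$
Dividing by $\bar f$ and integrating gives
$$\chi^2\le2\,\mathbb E\big[(\Lambda-1)^2\|f_a-\bar f\|_1\big].$$
Since $f_0$ is decreasing on $(0,\infty)$, we have $\|f_a-f_0\|_1=2\int_0^af_0\le C\sqrt a$. Therefore $\|f_a-\bar f\|_1\le Cm^{-1/2}|z|(|u|+\sqrt q)$. A final use of Cauchy–Schwarz proves the bound. $\square$

*Lower bound in Theorem 3.1(iv).* Let $|\delta|=\rho=c_0\min\{r_\kappa,T^{-1/8}\}$. The null has $v\equiv v_0$. For each $b$ in the grid of Lemma A.3, define the alternative's volatility as follows.

- For $k\ge m$, use the sequence of Lemma A.3.
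- For $j\le n$, put $v_j=v_0-|d_j|^2$.
- On the middle third of $\mathcal M$, put $v_i=v_0+\vartheta\rho^2$, and interpolate linearly on the other two thirds.

Choose $\vartheta$ so that $\sum_{i\le m}v_i=mv_0$. It is bounded because $|\mathcal M|\asymp T$. The changes on $[1,m]$ have increments $O(\rho^2/T)$, so $v\in\mathcal V$ for large $T$.

Let $Q_0$ and $Q_b$ be the corresponding laws $Q$. Let $Q_b^\circ$ have the same marginals for $z$ and $u$ as $Q_b$, but with $z$ independent of $u$. Bars denote averages over $b$. Since $s_j=v_0$ for $j\le n$, Lemma A.3 gives
$$\|\bar Q^\circ-Q_0\|_{TV}\to0. \tag{A.6}$$
For the laws of the pairs (A.5), Lemma A.5, independence across $j$ and convexity give
$$\mathrm{KL}(\bar Q\|\bar Q^\circ)\le Cn\rho^4m^{-1/2}=O(1). \tag{A.7}$$

Suppose that both maximal errors of a test $\phi$ vanish along a subsequence. Lemma A.4(ii) gives $(Q_0\otimes\nu)(\phi=1)\to0$ and $(\bar Q\otimes\nu)(\phi=0)\to0$. The first limit, (A.6) and (A.7) imply $(\bar Q\otimes\nu)(\phi=1)\to0$. This contradicts the second limit.

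*Upper bound in Theorem 3.1(iv).* Part (i) supplies the rate $r_\kappa$. For the rate $T^{-1/8}$, Lemma A.4(i) allows us to study $\mathrm C$ under $Q$.

Write $k=m+j$. We have $Q(z_j^2\le a)=\sqrt{2a/(\pi s_j)}+O(a^{3/2})$ and $0\le|u_k|^2-m|u_k|^2/(m+|u_k|^2)\le|u_k|^4/m$. Conditioning on $(z_k,u_k)$ gives, for $t=1,2$,
$$Q(mU_j\le tL_k)=\sqrt{\frac2{\pi ms_j}}\ \mathbb E_Q\big[|z_k|(t-|u_k|^2)_+^{1/2}\big]+O(m^{-1}).$$
Hence $\mathrm{Var}_Q(\mathrm C)=O(\sqrt T)$, and
$$\mathbb E_Q\mathrm C=\sum_{j=1}^n\sqrt{\frac2{\pi ms_j}}\ \mathbb E[\varphi(Y)F_{m+j}(Y)]+O(1),$$
where $Y\sim\chi_q^2$,
$$\varphi(y)=\frac{(2-y)_+^{1/2}}{g(2)}-\frac{(1-y)_+^{1/2}}{g(1)},\qquad F_k(y)=\mathbb E_Q\big[|z_k|\,\big|\,|u_k|^2=y\big].$$

The function $\varphi$ has $\mathbb E\varphi(Y)=0$ and vanishes for $y\ge2$. Since $(1-y)_+/(2-y)$ is nonincreasing on $[0,2)$, there is $y_0\in[0,2]$ with $\varphi(y)(y-y_0)\ge0$ for all $y\ge0$.

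The derivative of $t\mapsto\mathbb E|\sqrt t+\varepsilon_k|$ is $P(|\varepsilon_k|\le\sqrt t)/(2\sqrt t)$, which is bounded away from zero on bounded sets. Averaging over the direction of $u_k$ gives $F_k'\ge c|d_k|^2$ on $(0,2]$. Therefore
$$\mathbb E[\varphi(Y)F_k(Y)]=\mathbb E[\varphi(Y)(F_k(Y)-F_k(y_0))]\ge c|d_k|^2,$$
and this expectation is zero when $d_k=0$. Thus $\mathrm C=O_Q(T^{1/4})$ under $H_0$, while $\mathrm C\ge c\sqrt T|\delta|^2-O_Q(T^{1/4})$ under $H_1$. $\square$

### A.4 Proofs of Section 4

#### A.4.1 Proof of Theorem 4.1

*Parts (i) and (iii).* Lemma A.1 gives $\max_k|\hat s_k-v_k|=o_P(1)$. By (A.4), uniformly in $k$,
$$\mathbb E[\xi_k|\mathcal F_{k-1}]=\frac{2\hat d_k'A_k\hat d_k/\hat s_k+(s_k^*/\hat s_k-1)(\operatorname{tr}A_k-q)}{2\sqrt q}=\frac{|d_k|^2}{\sqrt q\,v_k}+o_P(T^{-1/2}).$$
Here $d_k=\delta\,b/(k-1)$ for $k>b$, and $d_k=0$ otherwise. The conditional variances tend uniformly to one, and the conditional fourth moments are bounded. The martingale functional central limit theorem gives (i).

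The weights $w_k$ are predictable and asymptotically proportional to $(k^2v_k)^{-1}$. The same argument shows that the normalized statistic in (iii) tends to $N(\|\theta\|_{L^2},1)$. It tends to $N(0,1)$ along every null sequence, which gives the uniform level.

*Part (ii).* Put $\bar A_k=(\det S_{k-1})^{1/q}S_{k-1}^{-1}$ and $u_k=\bar A_k^{1/2}x_k$. Then
$$h_k=|u_k|^2(\det S_{k-1})^{-1/q},\qquad\det S_k=(1+h_k)\det S_{k-1}.$$
By induction, the record is a function of the first $m$ observations and the pairs $(e_k,|u_k|)$, $k>m$.

Given $\mathcal F_{k-1}$, the vector $(e_k/\sqrt{s_k},u_k)$ is centered Gaussian. Call its covariance $\Omega_k$, and let
$$\Omega_k^0=\begin{pmatrix}1&d_k'/\sqrt{s_k}\\ d_k/\sqrt{s_k}&I\end{pmatrix}=I+O(T^{-1/4}).$$
Uniformly in $k$, $\Omega_k-\Omega_k^0=O_P(T^{-1/2})$. Its upper-left entry is $O_P(T^{-3/4})$ by Lemma A.1. Its lower-right block $\bar A_k-I$ has trace $O_P(T^{-1})$, because $\det\bar A_k=1$.

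Let $F(\Omega)$ be the density of $(\zeta,|u|)$ when $(\zeta,u)\sim N(0,\Omega)$, relative to its law at $\Omega=I$. It is a conditional expectation of a Gaussian likelihood ratio. Near $I$, it is therefore twice continuously differentiable in $L^4$, and $1/F(\Omega)$ is bounded in $L^2$ by Jensen's inequality. Its derivative at $I$ in the direction $\Delta$ is
$$\tfrac12\Delta_{11}(\zeta^2-1)+\tfrac12\operatorname{tr}(\Delta_{22})(|u|^2/q-1).$$
Taylor's formula gives $\|F(\Omega_k)-F(\Omega_k^0)\|_4=O_P(T^{-3/4})$. The divergence between the two laws is thus at most
$$\|F(\Omega_k)-F(\Omega_k^0)\|_4^2\,\|1/F(\Omega_k^0)\|_2=O_P(T^{-3/2}).$$
By Lemma A.2(ii), we may treat the pairs as independent of each other and of $\mathcal F_m$, with laws determined by $\Omega_k^0$.

Apply the same reduction to the null with $\delta=0$ and volatility $v_k'=v_k$ for $k\le b$ and
$$v_k'=v_k+|d_k|^2\min\{1,(k-b-1)/T^{3/4}\},\qquad k>b,$$
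where $d_k$ and $s_k$ still refer to the alternative. This sequence lies in $\mathcal V$ for large $T$, and the first $m$ observations have the same law as under the alternative. Replacing $v_k'$ by $s_k$ in the resulting product law costs $O(T^{-1/4})$ in Kullback–Leibler divergence.

Up to $o(1)$ in total variation, the likelihood ratio is therefore $\prod_kF(\Omega_k^0)$. By (A.3),
$$F(\Omega_k^0)-1=\frac{|d_k|^2}{2s_k}(\zeta_k^2-1)(|u_k|^2/q-1)+O_{L^4}(T^{-1}),\qquad\zeta_k=e_k/\sqrt{s_k}.$$
Under the null product law these variables are independent and centered. Their fourth moments sum to $o(1)$, and their variances sum to
$$\sum_k\frac{|d_k|^4}{q\,s_k^2}+o(1)\ \to\ \|\theta\|_{L^2}^2.$$
The log-likelihood ratio thus tends to $N(-\|\theta\|_{L^2}^2/2,\|\theta\|_{L^2}^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give (ii). $\square$

#### A.4.2 Proof of Theorem 4.2

Since $R_k=\sum_{i\in W_k}y_i^2-\hat\beta_k'S_k\hat\beta_k$,
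$$\mathrm{MS}_k=\hat\beta_k'S_k\hat\beta_k+\sum_{i\in W_k}(x_i'\hat\beta_{i-1})^2-2\sum_{i\in W_k}\hat\beta_{i-1}'x_iy_i.$$
The process $Z_T(t)=m^{-1/2}\sum_{i\le mt\wedge T}x_iy_i$ converges weakly to $Z$. By Lemma A.1, $\sqrt m\,\hat\beta_{\lfloor mt\rfloor\wedge T}=Z_T(t)-Z_T(t-1)+o_P(1)$ uniformly for $t\ge1$.

The first term therefore tends to $|B(t)|^2$. By Doob's inequality, the second equals $\sum_{i\in W_k}|\hat\beta_{i-1}|^2+o_P(1)$ uniformly, and so tends to $\int_{t-1}^t|B(s)|^2ds$.

For the third term we use Kurtz and Protter (1991, Theorem 2.2). Suppose adapted càdlàg processes satisfy $(F_T,Z_T)\Rightarrow(F,Z)$. Suppose also that $Z_T$ is a martingale with bounded expected quadratic variation plus a process with bounded expected total variation. Then $\int F_{T-}\,dZ_T\Rightarrow\int F_-\,dZ$, jointly with $(F_T,Z_T)$. These conditions hold here, because the summands $x_iy_i$ are independent, with bounded variances and means of order $m^{-1/2}$. $\square$
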